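\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\def\epsilon{\varepsilon}
\def\phi{\varphi}
\def\bigoh{\mathcal{O}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\BB{\mathbb{B}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\br{\underline{\mathbf{R}}}
\DeclareMathOperator{\st}{st}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{A matrix-multiplication lower bound for deterministic,
       numerically stable computation of minimal-norm solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether randomization is necessary for rapidly approximating
the minimal-norm solution to a single full-rank system
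$A_{m \times n} \, p = b$, with $n \ge 2m$.
We use the standard worst-case model of rounding errors,
with unit roundoff $u$, and consider operation counts that are independent
of $u$ and of the condition number $\kappa$.
We prove that every deterministic algorithm which keeps its relative error
below a fixed $\epsilon < 1$ for $\kappa$ up to a sufficiently large multiple
of $u^{-1/2}$ (the multiple depends on $m$, $n$, and $\epsilon$)
needs a number of operations at least proportional to the border rank
of multiplying an $m \times m$ matrix by an $m \times n$ matrix.
This covers every forward stable method with such an operation count,
direct or iterative, with arbitrary branching.
The exponent in the bound is attained.
In the same model, a randomized algorithm meets the same requirement with
$\bigoh(mn \, \log(n/\epsilon) + m^{\omega+\eta})$ operations,
where $\omega$ is the exponent of matrix multiplication and $\eta > 0$.
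Deterministic algorithms meeting the requirement can match this count,
up to a factor $n^{o(1)}$, if and only if $\omega = 2$.
\end{abstract}

\section{Introduction}

Let $A_{m \times n}$ be a full-rank matrix with $m < n$
and condition number $\kappa$, and let $p$ be the solution
of least Euclidean norm to
\begin{equation}
\label{system}
A_{m \times n} \, p_{n \times 1} = b_{m \times 1}.
\end{equation}
For a positive real number $\epsilon < 1$, we seek a vector $x$ with
\begin{equation}
\label{goal}
\| x - p \| \le \epsilon \, \| p \|.
\end{equation}
The normal equations produce $x$ for roughly the cost of the product $A A^T$,
and lose all accuracy once $\kappa$ reaches about $u^{-1/2}$,
where $u$ is the unit roundoff.
Methods based on $QR$-decompositions are more accurate, but no faster.

Tygert~\cite{tygert}, building on~\cite{rokhlin-tygert},
gave a randomized algorithm with a typical cost of
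$\bigoh(mn \, \log(\sqrt{n}/\epsilon) + m^3)$ operations,
regardless of $\kappa$.
The errors in his experiments are of order $\kappa u$.
For highly underdetermined systems, his algorithm thus improves
on the normal equations in speed and in accuracy at once.
Fast matrix multiplication reduces the term $m^3$ in such algorithms
to about $m^\omega$
(see, for example,~\cite{chenakkod} and~\cite{cheung-kwok-lau}).
It is natural to ask whether the random numbers are essential.
Bhattacharjee {\it et al.}~\cite{bhattacharjee} single out the gap
between randomized and deterministic linear algebra as a central open question.

The present paper answers the question for numerically stable solvers
of~(\ref{system}).
Write $C_{\rm det}$ for the least number of operations with which
a deterministic algorithm can guarantee~(\ref{goal})
whenever $\kappa^2 u \le K$, with $K$ arbitrarily large
(Section~\ref{notation} has the precise definition).
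For $n \ge 2m \ge 6$, we prove that
\begin{equation}
\label{lower}
C_{\rm det} \ge \frac{\br\langle m,m,n \rangle}{1056},
\end{equation}
where $\br\langle m,m,n \rangle$ is the border rank
of multiplying an $m \times m$ matrix by an $m \times n$ matrix.
Thus a deterministic algorithm that is substantially more accurate
than the normal equations cannot have a better exponent than they have.
The bound holds even if the algorithm need only estimate $\|p\|$
to within a constant factor, and its exponent is attained.
In contrast, we show that
\begin{equation}
\label{randomized}
C_{\rm rand} = \bigoh(mn \, \log(n/\epsilon) + m^{\omega+\eta})
\end{equation}
operations suffice for a randomized algorithm, for any $\eta > 0$
and for $\kappa$ up to a small multiple of $1/u$.
Consequently, randomization yields a polynomial speedup for this task
if and only if $\omega > 2$.
(The bound $\omega \le 9/4$ was announced recently in~\cite{openai};
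whether $\omega = 2$ is unknown.)

The lower bound has three restrictions.
First, rounding errors follow the standard model, in which each operation
may commit any relative error of size at most $u$.
Second, the bound says nothing about algorithms
that are only as accurate as the normal equations,
or that require exact arithmetic.
Third, we do not estimate how large $K$ must be,
so the bound concerns operation counts which, like~(\ref{randomized}),
do not grow with $\kappa$ or $1/u$.
Remark~\ref{lookup} explains why some restriction of the third kind
is unavoidable.

The closest earlier work concerns exact arithmetic.
Baur and Strassen~\cite{baur-strassen},
B\"urgisser, Karpinski, and Lickteig~\cite{bkl}, Lickteig~\cite{lickteig},
and Andrews~\cite{andrews} showed that problems such as computing
determinants, computing kernels, and testing for singularity
are as hard as matrix multiplication.
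We borrow from this work the idea of differentiating a computation
in order to expose a matrix product.
Bafna and Vyas~\cite{bafna-vyas} proved hardness of approximately solving
linear systems under a conjecture about computing ranks,
and~\cite{dem} gives lower bounds for algorithms
restricted to matrix-vector products.
None of these results separates deterministic from randomized solvers
of~(\ref{system}).
Miller~\cite{miller} showed that a demand for stability can force
a high operation count, and our model of computation is essentially
that of~\cite{ddhk}.

The difficulty is that, by~(\ref{randomized}), no fixed distribution
of inputs is hard. The hard input must be tailored to the algorithm.
We hide a matrix $E$, scaled by a small number $\tau$,
in a Schur complement of $A$.
When $\tau^2 \ll u$, rounding errors can erase
every nonlinear effect of $E$ on the computation,
so that the algorithm learns about $E$ only through linear measurements.
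A resisting oracle, in the spirit of~\cite{nemirovski-yudin},
forces it to make $\Omega(mn)$ independent measurements.
These measurements compute a constant fraction of a matrix product.

Section~\ref{notation} below fixes the notation and the model of computation.
Section~\ref{prelims} collects algebraic tools.
Section~\ref{adversary} describes the adversary,
and Section~\ref{proofs} uses it to prove~(\ref{lower}).
Section~\ref{costs} proves the upper bounds and compares the costs.
Section~\ref{conclusions} lists what remains open.

\section{Notation}
\label{notation}

In this section, we fix our conventions and define the model of computation.

Inputs are real. (An algorithm for complex inputs solves real systems too,
so the lower bound applies to it.)
We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\kappa(A)$ for the ratio of the extreme singular values of $A$,
$A^\dagger$ for the pseudoinverse,
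and $\langle G,D \rangle$ for $\sum_{i,j} G_{i,j} D_{i,j}$.

A {\it deterministic algorithm} for given $m$ and $n$ is a finite rooted tree.
An execution follows a path from the root
and produces values $v_1$,~$v_2$, \dots,
of which the first $mn+m$ are the entries of $A$ and $b$.
Each inner node does one of the following:
\begin{itemize}
\item It appends a real constant to the list of values.
\item It appends $(v_i \circ v_j)(1+\delta)$,
      where $\circ$ is one of $+$, $-$, $\times$, $/$,
      or it appends $\sqrt{v_i}\,(1+\delta)$;
      here $v_i$ and $v_j$ are earlier values.
\item It branches according to whether an earlier value
      is negative, zero, or positive.
\end{itemize}
Each leaf designates $n$ of the values as the output $x$.
Each operation has its own rounding error $\delta$,
which can be any number with $|\delta| \le u$.
The {\it cost} is the depth of the tree.
A {\it randomized algorithm} is a probability distribution on such trees.

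For $0 < \epsilon < 1$, $0 < u < 1$, and $K > 0$,
we call a deterministic algorithm {\it $(\epsilon,u,K)$-accurate} if,
for every full-rank $A$ with
\begin{equation}
\label{admissible}
\kappa(A)^2 \, u \le K,
\end{equation}
every $b$, and every choice of the rounding errors,
it never divides by zero, never takes the square root of a negative number,
and outputs a vector satisfying~(\ref{goal}).
We define $C_{\rm det}(m,n,\epsilon)$ to be the least $T$ such that,
for every $K$, there exist $u$ and an $(\epsilon,u,K)$-accurate algorithm
of cost at most $T$.
The algorithm may depend on $K$ and $u$.

For example, suppose that a method has cost at most $T$ for every $u$,
and that its relative error is at most $\epsilon/2 + c\,\kappa^\gamma u$
whenever $\kappa^\gamma u$ is small enough,
where $0 < \gamma < 2$ and $c$ depends only on $m$, $n$, and $\epsilon$.
Under~(\ref{admissible}), $\kappa^\gamma u$ tends to $0$ with $u$,
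so $T \ge C_{\rm det}(m,n,\epsilon)$.
Forward stable methods are those with $\gamma = 1$.

\section{Preliminaries}
\label{prelims}

In this section, we recall facts about matrix multiplication
and about a field with infinitesimals, and we prove two auxiliary lemmas.

The {\it border rank} of a finite family of bilinear forms
is the least $\rho$ such that its tensor of coefficients
is a limit of complex tensors of rank at most $\rho$.
The tensors of border rank at most $\rho$ form an algebraic variety
defined over the rationals.
We write $\br\langle k,r,l \rangle$ for the border rank of the entries
of the product of a $k \times r$ matrix and an $r \times l$ matrix.
We write $C_{\rm mult}(m,n)$ for the number of arithmetic operations
that bilinear algorithms need for one product
of shape $\langle m,m,n \rangle$ and one of shape $\langle m,n,m \rangle$.
For each $a \ge 1$, there is an exponent $\omega(a)$ such that,
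with $n = \lceil m^a \rceil$,
\begin{equation}
\label{exponent}
\br\langle m,m,n \rangle = m^{\omega(a)+o(1)},
\qquad
C_{\rm mult}(m,n) = m^{\omega(a)+o(1)}.
\end{equation}
We have $\omega = \omega(1)$, and symmetrizing the three dimensions gives
\begin{equation}
\label{symmetrize}
\omega(a) \ge \frac{2+a}{3} \, \omega.
\end{equation}
See~\cite{bcs} and~\cite{lotti-romani} for these facts.

The following lemma states that a quarter of the linear information
in a matrix product is as hard to compute as a smaller full product.
The use of Borel's theorem for such a purpose follows~\cite{landsberg-michalek}.

\begin{lemma}
\label{young}
Suppose that $M$ is a subspace of $\RR^{k \times l}$
of dimension at least $kl/4$.
Suppose further that the bilinear forms
$(X_{k \times r},Y_{r \times l}) \mapsto \langle G, XY \rangle$,
for $G$ in a basis of $M$, have border rank at most $\rho$.

Then, $\br\langle \lceil k/8 \rceil, r, \lceil l/8 \rceil \rangle \le \rho$.
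\end{lemma}

\begin{proof}
The complex subspaces of dimension $\dim M$ whose forms have border rank
at most $\rho$ make up a nonempty closed subvariety of a Grassmannian.
This variety is preserved by the maps $G \mapsto U G V^T$
with $U$ and $V$ invertible.
Borel's theorem (Theorem~10.4 in~\cite{borel}) says that a connected solvable
linear algebraic group acting on a nonempty projective variety
has a fixed point.
Hence some subspace in the variety is preserved whenever
$U$ and $V$ are upper triangular.

Taking $U$ and $V$ diagonal shows that this subspace is spanned
by matrix units.
Taking them triangular shows that, along with the unit in position $(i,j)$,
it contains those in all positions $(i',j')$ with $i' \le i$ and $j' \le j$.
If position $(\lceil k/8 \rceil, \lceil l/8 \rceil)$ were missing,
the dimension would be at most
$(\lceil k/8 \rceil - 1) \, l + k \, (\lceil l/8 \rceil - 1) < kl/4$.
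So the forms include all entries of the leading
$\lceil k/8 \rceil \times \lceil l/8 \rceil$ block of $XY$.
\end{proof}

We denote by $\PP$ the field of formal Puiseux series
$\sum_{j \ge j_0} c_j \, t^{j/q}$ with real coefficients,
ordered by the sign of the leading coefficient.
Thus $t$ is positive and less than every positive real number.
The field $\PP$ is real closed.
By the Tarski-Seidenberg principle, a first-order statement
about ordered fields with real parameters holds in $\PP$
if and only if it holds in $\RR$ (see Chapter~2 in~\cite{bpr}).
In particular, norms, singular values, and minimal-norm solutions
make sense over $\PP$ and obey the usual inequalities.

A series is {\it bounded} if it has no negative powers of $t$.
The bounded series form a ring $\BB$.
The {\it standard part} $\st v$ of $v \in \BB$ is its constant term,
and $\st$ is a ring homomorphism from $\BB$ to $\RR$.
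A bounded series is {\it infinitesimal} if its standard part is $0$.
If $v \notin c \, \BB$, then $c/v$ is infinitesimal.
For infinitesimal $c$, the set $1 + c \, \BB$ is a multiplicative group
closed under positive square roots.

The following lemma describes the effect of one linear constraint
on a module over $\BB$.

\begin{lemma}
\label{cut}
Suppose that $\cT$ is a finitely generated $\BB$-submodule of $\PP^s$,
and that $\phi$ is a linear form on $\PP^s$.

Then, $\cT$ has generators $g_1$,~$g_2$, \dots, $g_J$
with $\phi(g_j) = 0$ for $j \ge 2$.
For $c \in \PP$, the module $\{ h \in \cT : \phi(h) \in c \, \BB \}$
equals $\cT$ if $\phi(g_1) \in c \, \BB$.
Otherwise, it is generated by $g_2$, \dots, $g_J$
and the infinitesimal multiple $(c/\phi(g_1)) \, g_1$ of $g_1$.
\end{lemma}

\begin{proof}
Number any set of generators so that $|\phi(g_1)|$ is greatest.
If $\phi(g_1) \ne 0$, subtract from each other $g_j$ the bounded multiple
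$(\phi(g_j)/\phi(g_1)) \, g_1$ of $g_1$.
The remaining assertions follow from
$\phi(\sum_j a_j \, g_j) = a_1 \, \phi(g_1)$.
\end{proof}

\section{Description of the adversary}
\label{adversary}

Suppose that $n \ge 2m \ge 6$ and $0 < \epsilon < 1$.
Suppose further that $T$ is an integer such that, for every $K$,
there exist $u$ and an $(\epsilon,u,K)$-accurate algorithm of cost at most $T$.
We keep these assumptions, and the notation introduced now,
through Lemma~\ref{extraction}.

We first move the algorithm to $\PP$.
Apart from the values of their constants,
there are only finitely many trees of depth at most $T$.
Since accuracy for one value of $K$ implies accuracy for all smaller values,
a single tree has the following property:
for every $K$ there exist $u \in (0,1)$ and constants
making the tree $(\epsilon,u,K)$-accurate.
This is a first-order statement, so it holds in $\PP$.
We apply it with $K = t^{-2}$, obtaining $u \in \PP$
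and an $(\epsilon,u,t^{-2})$-accurate algorithm
whose constants, inputs, and rounding errors lie in $\PP$.
We define the positive infinitesimal
\begin{equation}
\label{tau}
\tau = \sqrt{u \, t}.
\end{equation}
Every element of $\tau^2 \, \BB$ is then a permissible rounding error.

Next, we specify the inputs. Let
\begin{equation}
\label{sizes}
r = \lfloor m/2 \rfloor, \qquad k = m-r, \qquad l = n-r,
\qquad d = (k-1)(l-k+1).
\end{equation}
Since $k \ge 2$ and $l-k = n-m \ge l/2$, we have $d \ge kl/4$.
The coefficients of the algorithm's constants generate
a countable subfield $\mathbb{F}$ of $\RR$.
We choose real matrices $X_{k \times r}$ and $Y_{r \times l}$
whose entries are algebraically independent over $\mathbb{F}$,
and we let $\beta$ be the last standard basis vector of $\RR^k$.
For $E \in \BB^{k \times l}$, we define
\begin{equation}
\label{inputs}
A(E) = \begin{pmatrix} I & Y \\ X & XY + \tau E \end{pmatrix}
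= \begin{pmatrix} I & 0 \\ X & I \end{pmatrix}
  \begin{pmatrix} I & 0 \\ 0 & \tau E \end{pmatrix}
  \begin{pmatrix} I & Y \\ 0 & I \end{pmatrix},
\qquad
b = \begin{pmatrix} 0 \\ \beta \end{pmatrix}.
\end{equation}
If $\st E$ has full rank, then $A(E)$ has full rank
and $\kappa(A(E)) \in \tau^{-1} \, \BB$, so that
\begin{equation}
\label{promise}
\kappa(A(E))^2 \, u \in t^{-1} \, \BB
\qquad \hbox{and hence} \qquad
\kappa(A(E))^2 \, u < t^{-2}.
\end{equation}
The algorithm must therefore succeed on such an input.
The solutions of the system are the vectors $(-Yz, z)$
with $\tau E z = \beta$, so the minimal-norm solution satisfies
\begin{equation}
\label{pnorm}
\| E^\dagger \beta \| \le \tau \, \|p\|
\le (1 + \|Y\|) \, \| E^\dagger \beta \|.
\end{equation}

A {\it run} to a node is the list $v = (v_1,\dots,v_s)$ of the values
produced by a partial execution that arrives at that node,
such that the input has the form~(\ref{inputs}),
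all additions and subtractions are exact,
and all other rounding errors lie in $\tau^2 \, \BB$.
Two runs $v$ and $v'$ to the same node are {\it close} if
\begin{equation}
\label{close}
v'_i \in v_i \, (1 + \tau \, \BB) \qquad \hbox{for every } i.
\end{equation}
This is an equivalence relation, and we refer to its equivalence classes
simply as {\it classes}.
The {\it shadow} of a class is the set of the real matrices $\st E$,
where $E$ ranges over the inputs of the runs in the class.
The entries of $XY$ are nonzero real numbers,
so the runs to the root form a single class,
whose shadow is $\RR^{k \times l}$.
We will see that every shadow is an affine subspace.

Finally, we define the property that the adversary maintains.
For subspaces $N$ of $\RR^{k \times l}$ and $W$ of $\RR^k$,
let $N[W]$ consist of the matrices in $N$ whose columns lie in $W$.
The {\it direction} of an affine subspace is the linear subspace
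of which it is a translate.
An affine subspace $L$ of $\RR^{k \times l}$ with direction $N$
is {\it undecided} if it contains a matrix whose column span $W$ satisfies
\begin{gather}
\label{cond1}
\beta \notin W, \\
\label{cond2}
\dim N[W] \le (k-1) \, \dim W, \\
\label{cond3}
\dim N[W + \RR y] - \dim N[W] \ge k \qquad \hbox{for every } y \notin W.
\end{gather}
Informally, the system may still be inconsistent,
the algorithm has paid for every direction in $W$,
and the adversary is free to add any other direction.
The whole space is undecided, with $W = \{0\}$.

The adversary starts at the root and repeats the following three steps:
\begin{enumerate}
\item Given a class with undecided shadow $L$, find the direction $N'$
      that the shadow will have after the current instruction
      (Lemma~\ref{step}).
\item If the codimension of $N'$ in $\RR^{k \times l}$ is at least $d$,
      pass to any class whose shadow has direction $N'$, and stop.
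\item Otherwise, choose an undecided translate of $N'$ inside $L$
      (Lemma~\ref{resist}), and pass to a class with that shadow.
\end{enumerate}

\section{Proof of the lower bound}
\label{proofs}

In this section, we prove Theorem~\ref{main_theorem}.
We show that the adversary can carry out its steps,
that it never arrives at a leaf with an undecided shadow,
and that the class at which it stops yields an algorithm
for multiplying matrices.

Fix a run $v$, and call its multiplications, divisions, and square roots
the {\it nonlinear steps}.
Each nonlinear step $i$ has indices $i_0$, $i_1$, $i_2$ for which
\begin{equation}
\label{relation}
v_{i_0} - v_{i_1} v_{i_2} \in \tau^2 \, v_{i_1} v_{i_2} \, \BB.
\end{equation}
These are the indices of the product and its two factors;
or of the dividend, the quotient, and the divisor;
or of the radicand and (twice) the root.
Given that divisors are nonzero and roots are nonnegative,
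(\ref{relation}) is equivalent to the rounding error
lying in $\tau^2 \, \BB$.
For each nonlinear step with $v_{i_1} v_{i_2} \ne 0$,
we define the linear form
\begin{equation}
\label{lambda}
\lambda_i(h)
= \frac{h_{i_0} - v_{i_1} h_{i_2} - v_{i_2} h_{i_1}}{\tau \, v_{i_1} v_{i_2}}.
\end{equation}

For $h \in \PP^s$, let $Z(h)$ be the $k \times l$ matrix of the entries of $h$
in the positions of the input block $XY + \tau E$.
Let $\cU$ be the $\BB$-module of all $h$ such that
\begin{enumerate}
\item[(a)] $h_i \in v_i \, \BB$ for every $i$;
\item[(b)] $h$ vanishes in the positions of the constants
           and of the inputs outside that block;
\item[(c)] $h_i = h_j \pm h_{j'}$ whenever the run computes
           $v_i = v_j \pm v_{j'}$.
\end{enumerate}
Let $\cT$ consist of the $h \in \cU$ for which every $\lambda_i(h)$ is bounded.
By repeated use of Lemma~\ref{cut}, both $\cU$ and $\cT$
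are finitely generated.

The following lemma states that rounding errors make a class exactly linear.
It is a relative of the description of $p$-adic precision
by lattices in~\cite{caruso-roe-vaccon}.

\begin{lemma}
\label{linear}
Suppose that $v$ is a run with input $A(E)$.

Then, the class of $v$ is $v + \tau \, \cT$,
and its shadow is $\st E + N$, where $N$ is the real subspace
\begin{equation}
\label{direction}
N = \{ \st Z(h) : h \in \cT \}.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $v'$ satisfying~(\ref{close}) are the vectors $v + \tau h$
with $h$ satisfying~(a).
The entries of such a vector have the same signs as those of $v$.
It therefore takes the same branches,
and its divisors are nonzero and its roots nonnegative.
It is a run if and only if (b) and~(c) hold
and it satisfies~(\ref{relation}) at each nonlinear step.
Its input is then $A(E + Z(h))$.

If $v_{i_1} v_{i_2} = 0$, then $v_{i_0} = 0$,
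and $v'$ satisfies~(\ref{relation}) automatically. Otherwise, we use
\begin{equation}
v'_{i_0} - v'_{i_1} v'_{i_2}
= (v_{i_0} - v_{i_1} v_{i_2})
+ \tau^2 \, v_{i_1} v_{i_2} \, \lambda_i(h) - \tau^2 \, h_{i_1} h_{i_2}.
\end{equation}
The first and last terms on the right lie in
$\tau^2 \, v_{i_1} v_{i_2} \, \BB = \tau^2 \, v'_{i_1} v'_{i_2} \, \BB$.
Hence $v'$ satisfies~(\ref{relation}) if and only if $\lambda_i(h)$ is bounded.
\end{proof}

The following lemma states that each instruction acts on the shadow
as a linear measurement whose outcome the adversary may choose.

\begin{lemma}
\label{step}
Suppose that a class at an inner node has a shadow $L$ with direction $N$,
and that $L$ contains a full-rank matrix.

Then, there is a subspace $N'$ of $N$ such that, for every $E_0 \in L$,
the set $E_0 + N'$ is the shadow of a class at a child of the node.
\end{lemma}

\begin{proof}
A branch sends all runs in the class to the same child,
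and a constant extends them all by the same value.
A nonlinear step is legal for a run with $\st E$ of full rank,
by~(\ref{promise}), and hence for all runs in the class, as their signs agree.
Performing it without rounding error extends them to runs that are still close.
In these cases, we take $N' = N$.

It remains to treat an addition or subtraction.
It appends to each run $v'$ the value $\phi(v')$, for a linear form $\phi$.
Write the class as $v + \tau \, \cT$,
and choose generators $g_1$, \dots, $g_J$ of $\cT$ as in Lemma~\ref{cut}.
Given $E_0$, choose a run $v'$ in the class whose input has $\st E = E_0$.
We have
\begin{equation}
\label{newvalue}
\phi(v') \in \phi(v) + \tau \, \phi(g_1) \, \BB.
\end{equation}
The class of the extension of $v'$ consists of the extensions
of the runs $v' + \tau h$ with $h \in \cT$ and $\phi(h) \in \phi(v') \, \BB$.

If $\phi(g_1) \in \phi(v) \, \BB$, then~(\ref{newvalue}) gives
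$\phi(v') \, \BB = \phi(v) \, \BB$.
Every $h \in \cT$ qualifies, and we take $N' = N$.
Otherwise, $\phi(v)/\phi(g_1)$ is infinitesimal,
and so is $\phi(v')/\phi(g_1)$, by~(\ref{newvalue}).
Lemma~\ref{cut} then shows that the new shadow is $E_0 + N'$,
where $N'$ is the span of $\st Z(g_2)$, \dots, $\st Z(g_J)$.
In neither case does $N'$ depend on $E_0$.
\end{proof}

The following lemma justifies the term ``undecided.''

\begin{lemma}
\label{extend}
Suppose that $L$ is an undecided affine subspace,
with $W$ as in~(\ref{cond1})--(\ref{cond3}).

Then, every subspace of $\RR^k$ containing $W$
is the column span of a matrix in $L$.
In particular, $L$ contains full-rank matrices $F$;
moreover, $\| F^\dagger \beta \|$ is unbounded on them.
\end{lemma}

\begin{proof}
Suppose that $E' \in L$ has column span $W' \supseteq W$,
and that $y \notin W'$.
For the first assertion, it suffices to find a matrix in $L$
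with column span $W' + \RR y$.
Choose $z$ orthogonal to $W'$ with $z^T y = 1$.
The map $D \mapsto z^T D$ on $N[W + \RR y]$ has kernel $N[W]$.
By~(\ref{cond3}), its image has dimension at least $k$,
which exceeds the rank of $E'$.
So there is $D \in N[W + \RR y]$ with $z^T D$ outside the row span of $E'$.
Let the columns of $Q$ be a basis of $W'$.
For small real $\theta \ne 0$, the rows of $Q^T (E' + \theta D)$
and the row $z^T (E' + \theta D) = \theta \, z^T D$ are linearly independent.
Hence $E' + \theta D$ has column span $W' + \RR y$.

Now let $E \in L$ have column span $W$, and let $F \in L$ have full rank.
The matrices $F_\theta = E + \theta \, (F-E)$ have full rank
for all but finitely many $\theta$.
If $F_\theta^\dagger \beta$ stayed bounded as $\theta \to 0$,
a limit point $z$ would satisfy $E z = \beta$, contradicting~(\ref{cond1}).
\end{proof}

The following lemma states that the adversary can withstand
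any number of independent linear measurements less than $d$.

\begin{lemma}
\label{resist}
Suppose that $L$ is an undecided affine subspace with direction $N$.
Suppose further that $N'$ is a subspace of $N$
whose codimension in $\RR^{k \times l}$ is less than $d$.

Then, $E' + N'$ is undecided for some $E' \in L$.
\end{lemma}

\begin{proof}
Let $W$ be as in~(\ref{cond1})--(\ref{cond3}).
Among the subspaces $W' \supseteq W$ with
\begin{equation}
\label{candidates}
\beta \notin W'
\qquad \hbox{and} \qquad
\dim N'[W'] \le (k-1) \, \dim W',
\end{equation}
of which $W$ is one, choose one of greatest dimension.
The matrices with columns in $W'$ form a space of dimension $l \, \dim W'$,
so the codimension of $N'$ is at least $(l-k+1) \, \dim W'$.
Combining this with~(\ref{sizes}) gives $\dim W' \le k-2$.

We claim that~(\ref{cond3}) holds for $N'$ and $W'$.
Suppose that it fails for some $y \notin W'$.
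The function $y \mapsto \dim N'[W' + \RR y]$ is upper semicontinuous
off $W'$, so~(\ref{cond3}) fails on a nonempty open set.
Since $W' + \RR \beta$ is a proper subspace of $\RR^k$,
we may take $y$ outside it.
Then $W' + \RR y$ satisfies~(\ref{candidates}),
contrary to the choice of $W'$. This proves the claim.

By Lemma~\ref{extend}, some $E' \in L$ has column span $W'$,
and this matrix shows that $E' + N'$ is undecided.
\end{proof}

The following lemma states that the algorithm cannot finish
while the shadow is undecided.

\begin{lemma}
\label{leaf}
No class at a leaf has an undecided shadow.
\end{lemma}

\begin{proof}
Suppose that such a class exists.
Consider two of its runs, with inputs $A(E)$ and $A(E')$
such that $\st E$ and $\st E'$ have full rank.
By~(\ref{close}), their outputs satisfy $\|x'\| \le 2 \, \|x\|$.
By~(\ref{promise}), both outputs satisfy~(\ref{goal}), so that
$(1-\epsilon) \, \|p'\| \le 2 \, (1+\epsilon) \, \|p\|$.
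Combining this with~(\ref{pnorm}) and taking standard parts gives
\begin{equation}
\| (\st E')^\dagger \beta \|
\le \frac{2 \, (1+\epsilon)}{1-\epsilon} \, (1 + \|Y\|) \,
    \| (\st E)^\dagger \beta \|.
\end{equation}
Fixing $E$ and varying $E'$ contradicts Lemma~\ref{extend}.
\end{proof}

The following lemma states that whatever a run has measured of $E$,
it has in effect computed of a matrix product.
This is the only place where we need the full strength
of the algebraic independence of the entries of $X$ and $Y$.

\begin{lemma}
\label{extraction}
Suppose that the shadow of the class of a run $v$ has direction $N$.

Then, the bilinear forms $(X',Y') \mapsto \langle G, X'Y' \rangle$,
for $G$ in a basis of the orthogonal complement $N^\perp$,
have border rank at most $2T$.
\end{lemma}

\begin{proof}
We first express each $G \in N^\perp$ through the forms~(\ref{lambda}).
We then evaluate the resulting identity on second derivatives of the run.

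Let $g_1$, \dots, $g_J$ generate $\cU$,
and apply Gaussian elimination with complete pivoting
to the rows and columns of the matrix with entries $\lambda_i(g_j)$.
All multipliers are bounded, so the elimination is invertible over $\BB$.
It yields new generators, again denoted $g_j$,
and forms $\tilde\lambda_i$ related to the $\lambda_i$
by an invertible matrix over $\BB$,
with $\tilde\lambda_i(g_j) = 0$ for $i \ne j$.
Let $S$ be the set of $j$ for which $\tilde\lambda_j(g_j)$
is defined and unbounded.
For $j \notin S$ we have $g_j \in \cT$,
so $\langle G, Z(g_j) \rangle$ is infinitesimal, by~(\ref{direction}).
It follows that
\begin{equation}
\langle G, Z(h) \rangle
- \sum_{j \in S} \frac{\langle G, Z(g_j) \rangle}{\tilde\lambda_j(g_j)}
  \, \tilde\lambda_j(h)
\end{equation}
is infinitesimal for each generator $h$, and hence for each $h \in \cU$.
The fractions here are bounded.
So there are $\alpha_i(G) \in \BB$ such that
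\begin{equation}
\label{dual}
\langle G, Z(h) \rangle - \sum_i \alpha_i(G) \, \lambda_i(h)
\quad \hbox{is infinitesimal for every } h \in \cU.
\end{equation}

Next, extend the entries of $X$ and $Y$ to a transcendence basis
of $\RR$ over $\mathbb{F}$.
The partial derivative with respect to an element of this basis
extends to a derivation of the field $\RR$ that vanishes on $\mathbb{F}$.
Applied to the coefficients of a series,
it gives a derivation $\partial$ of $\PP$.
This derivation annihilates the constants of the algorithm.
It also introduces no new powers of $t$, so that
\begin{equation}
\label{tame}
\partial (c \, \BB) \subseteq c \, \BB \qquad \hbox{for every } c \in \PP.
\end{equation}
Let $\partial_\mu$ be the derivation associated with position $\mu$ of $X$,
and let $\partial'_\nu$ be that associated with position $\nu$ of $Y$.
Let $X^{(\mu)}$ and $Y^{(\nu)}$ be the corresponding matrix units.

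Consider the vector $h = \partial_\mu \partial'_\nu \, v$.
It satisfies~(a) by~(\ref{tame}).
It satisfies~(b) because the constants, the numbers $0$ and $1$,
and the entries of $X$ and $Y$ all have vanishing second derivatives.
It satisfies~(c) because derivations are additive.
Thus $h \in \cU$. Moreover, (\ref{inputs}) and~(\ref{tame}) give
\begin{equation}
\label{secondZ}
\st Z(h) = X^{(\mu)} \, Y^{(\nu)}.
\end{equation}
Applying $\partial_\mu \partial'_\nu$ to~(\ref{relation}),
and using the product rule and~(\ref{tame}), we obtain
\begin{equation}
\label{secondL}
\lambda_i(h) \in
\frac{(\partial_\mu v_{i_1}) (\partial'_\nu v_{i_2})
    + (\partial_\mu v_{i_2}) (\partial'_\nu v_{i_1})}
     {\tau \, v_{i_1} v_{i_2}} + \tau \, \BB.
\end{equation}
Combining~(\ref{dual}), (\ref{secondZ}), and~(\ref{secondL}) gives
\begin{equation}
\label{decomposition}
\langle G, X^{(\mu)} \, Y^{(\nu)} \rangle
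= \st \sum_i \frac{\alpha_i(G)}{\tau \, v_{i_1} v_{i_2}}
  \Bigl( (\partial_\mu v_{i_1}) (\partial'_\nu v_{i_2})
       + (\partial_\mu v_{i_2}) (\partial'_\nu v_{i_1}) \Bigr).
\end{equation}

As a function of $\mu$, $\nu$, and the basis element $G$,
the sum in~(\ref{decomposition}) is a tensor over $\PP$
with bounded entries and rank at most $2T$.
It therefore satisfies the polynomial equations defining
border rank at most $2T$.
Since $\st$ is a ring homomorphism, its standard part satisfies them too.
\end{proof}

The preceding lemmas together give the main theorem.

\begin{theorem}
\label{main_theorem}
Suppose that $m$ and $n$ are integers with $n \ge 2m \ge 6$,
and that $0 < \epsilon < 1$.

Then, there is a number $K$, depending only on $m$, $n$, and $\epsilon$,
such that for every $u \in (0,1)$, every $(\epsilon,u,K)$-accurate
deterministic algorithm has cost at least $\br\langle m,m,n \rangle / 1056$.
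Equivalently,
\begin{equation}
C_{\rm det}(m,n,\epsilon) \ge \frac{\br\langle m,m,n \rangle}{1056}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to show that every $T$ as in Section~\ref{adversary}
is at least $\br\langle m,m,n \rangle / 1056$.
By Lemmas~\ref{step}, \ref{extend}, and~\ref{resist},
the adversary can perform its steps at every inner node that it reaches.
By Lemma~\ref{leaf}, Step~3 never takes it to a leaf.
So it stops in Step~2, at a class whose shadow has codimension
at least $d \ge kl/4$.
Lemmas~\ref{extraction} and~\ref{young} now give
\begin{equation}
\br\langle \lceil k/8 \rceil, r, \lceil l/8 \rceil \rangle \le 2T.
\end{equation}
It follows from~(\ref{sizes}) that $16 \, \lceil k/8 \rceil \ge m$,
$3r \ge m$, and $11 \, \lceil l/8 \rceil \ge n$ (as $l \ge 3n/4$).
Partitioning into blocks therefore gives
$\br\langle m,m,n \rangle \le 16 \cdot 3 \cdot 11 \cdot 2T = 1056 \, T$.
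\end{proof}

\begin{remark}
The adversary never rounds an addition or a subtraction,
so the theorem holds even if these operations are exact.
Furthermore, the proof of Lemma~\ref{leaf} uses only the norm of the output,
so the theorem holds for algorithms that merely estimate $\|p\|$
to within any fixed factor.
\end{remark}

\begin{remark}
\label{lookup}
Trees may be exponentially large.
After normalizing $A$ and $b$, a tree of depth $\bigoh(mn \, \log(1/u))$
can locate every entry to within $u$ by bisection and look up the answer.
So no bound substantially greater than $mn$ can hold in this model
when $K$ and $1/u$ are polynomial in $n$.
\end{remark}

\section{Computational costs}
\label{costs}

In this section, we bound from above the costs of deterministic
and of randomized algorithms, and compare them with Theorem~\ref{main_theorem}.

Fix $\eta > 0$. In operation counts, the constants in $\bigoh$
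depend only on $\eta$.
In error bounds, we write $\bigoh_*$ when the constants may depend
on $m$, $n$, and $\eta$.
We use the following known facts, which hold once the product
of the condition number and the relative perturbation (or $u$)
is small enough:
\begin{enumerate}
\item[(i)] Demmel, Dumitriu, and Holtz~\cite{ddh} compute,
      with $\bigoh(q \, m^{\omega-1+\eta})$ operations,
      a triangular $QR$-factor of a matrix $S_{q \times m}$, $q \ge m$,
      which is exact for some $S + \Delta$
      with $\|\Delta\| = \bigoh_*(u \, \|S\|)$.
      They solve an $m \times m$ linear system, with a backward error
      of the same kind, in $\bigoh(m^{\omega+\eta})$ operations.
\item[(ii)] Triangular substitution has a backward error of the same kind,
      and a fixed bilinear algorithm computes a product $FG$
      with error $\bigoh_*(u \, \|F\| \, \|G\|)$
      (Chapters~8 and~23 in~\cite{higham}).
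\item[(iii)] Normwise relative perturbations of size $\delta$ in $A$ and $b$
      change the minimal-norm solution by a relative amount
      $\bigoh_*(\kappa(A) \, \delta)$ (Chapter~21 in~\cite{higham}).
\end{enumerate}

The following theorem states that a few rectangular products suffice
for a deterministic algorithm.
The shift in its proof is in the spirit of~\cite{fukaya}.

\begin{theorem}
\label{det_upper}
Suppose that $m < n$ and $0 < \epsilon < 1$.

Then, $C_{\rm det}(m,n,\epsilon) = \bigoh(C_{\rm mult}(m,n) + m^{\omega+\eta})$.
\end{theorem}

\begin{proof}
Given $K$, we choose $\theta \in (0,1)$ small, and then $u$ small.
The algorithm has four steps, which together have the stated cost:
\begin{enumerate}
\item Divide $A$ and $b$ by twice the computed Frobenius norm of $A$.
\item Compute an approximation $P$ to $P_0 = (A A^T + \theta I)^{-1}$
      by recursive block inversion (see~\cite{bcs}).
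\item Form $B = PA$ and $c = Pb$.
\item Form $B B^T$, solve $B B^T y = c$ via~(i), and output $x = B^T y$.
\end{enumerate}

After Step~1, $1/(3\sqrt{m}) \le \|A\| \le 1$.
Block inversion of a positive definite matrix never divides by zero.
By continuity and compactness, for fixed $\theta$
we have $P P_0^{-1} \to I$ uniformly as $u \to 0$.
A singular value $\sigma$ of $A$ gives the singular value
$\sigma/(\sigma^2+\theta)$ of $P_0 A$, and
\begin{equation}
\min\left( \frac{\sigma}{2\theta}, \frac{1}{2} \right)
\le \frac{\sigma}{\sigma^2+\theta} \le \frac{1}{2\sqrt{\theta}}.
\end{equation}
Combining this with~(\ref{admissible}) gives, for small $u$,
\begin{equation}
\label{improved}
\kappa(PA)^2 \, u = \bigoh_*(\theta K + u/\theta).
\end{equation}

Multiplying the system by $P$ does not change its solutions.
The rounding errors in Steps~1 and~3 are relative perturbations
of size $\bigoh_*(u/\theta)$, since $\kappa(P) = \bigoh(1/\theta)$.
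For fixed $\theta$ and $K$, both $\kappa(A)$ and $\kappa(PA)$
are at most of order $u^{-1/2}$.
So, by~(iii), the effect of these errors tends to $0$ with $u$.

Let $\tilde p = B^\dagger c$.
Step~4 yields $(B B^T + \Delta) \, y = c$
with $\|\Delta\| = \bigoh_*(u \, \|B\|^2)$.
When $\kappa(B)^2 \, u$ is small, it follows that
$\|y\| \le 2 \, \|B^\dagger\| \, \|\tilde p\|$.
Since $B^T y - \tilde p = -B^\dagger \Delta \, y$,
the output differs from $\tilde p$ by
$\bigoh_*(\kappa(B)^2 \, u \, \|\tilde p\|)$.
For small $u$, we have $\kappa(B) \le 2 \, \kappa(PA)$,
so~(\ref{improved}) gives~(\ref{goal})
once $\theta$ and then $u$ are small enough.
\end{proof}

The following theorem states that a randomized algorithm
needs no rectangular product.
We use the sketch of~\cite{tygert} as a preconditioner
in a simple iteration.
The analysis is an analogue, for underdetermined systems,
of Epperly's analysis of iterative sketching~\cite{epperly};
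see also~\cite{emn}.

\begin{theorem}
\label{rand_upper}
Suppose that $2 \le m < n$ and $0 < \epsilon < 1$.

Then, there are a randomized algorithm whose cost is~(\ref{randomized})
and a number $c > 0$, depending only on $m$, $n$, $\epsilon$, and $\eta$,
with the following property.
For every full-rank $A$ with $\kappa(A) \, u \le c$,
with probability at least $0.99$, the output satisfies~(\ref{goal})
for every $b$ and all rounding errors.
In particular, this holds under~(\ref{admissible}) whenever $u \le c^2/K$.
\end{theorem}

\begin{proof}
Let $\Omega_{q \times n}$ be a subsampled randomized Hadamard transform
(with padding by zeros to a power of 2).
It can be applied to a vector with $\bigoh(n \, \log n)$ operations.
By~\cite{tropp}, for some $q = \bigoh((m + \log n) \, \log m)$,
with probability at least $0.99$ we have
$0.9 \le \|\Omega A^T y\| / \|A^T y\| \le 1.1$ for every $y \ne 0$.
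Assume that this event occurs.

The algorithm computes a triangular factor $R$ of $\Omega A^T$ via~(i).
Starting from $x = 0$, it then performs
$J = \lceil \log(2/\epsilon) / \log(5/3) \rceil$ updates
\begin{equation}
\label{update}
x \leftarrow x + A^T R^{-1} R^{-T} (b - Ax).
\end{equation}
Using~(i) with a smaller $\eta$ to absorb logarithms,
we see that the cost is~(\ref{randomized}).

Write $\kappa = \kappa(A)$.
The matrix $R$ is an exact factor of a matrix within $\bigoh_*(u \, \|A\|)$
of $\Omega A^T$.
For small $c$, we therefore have $0.8 \le \|Ry\| / \|A^T y\| \le 1.2$
for every $y \ne 0$.
Hence $\kappa(R) \le 1.5 \, \kappa$,
and the singular values of $B = R^{-T} A$ lie between $1/1.2$ and $1/0.8$.
So $I - B^T B$ has norm at most $1$,
and it maps the row span of $A$ into itself with norm at most $0.6$.

Consider one update, starting from a vector $x$ with $\|x\| \le 3 \, \|p\|$.
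The computed residual is $A \, (p-x) + \bigoh_*(u \, \|A\| \, \|p\|)$.
By~(ii), the first substitution returns
$z = B \, (p-x) + \bigoh_*(\kappa u \, \|p\|)$.
The second returns a vector $y$ with
\begin{equation}
\|A\| \, \|y\| = \bigoh_*(\kappa \, \|p\|),
\qquad
R y = z + \bigoh_*(\kappa u \, \|p\|).
\end{equation}
Since $A^T y = B^T R y$, the computed value of $A^T y$
is $B^T z + \bigoh_*(\kappa u \, \|p\|)$.
The updated vector $x'$ thus satisfies
\begin{equation}
\label{contraction}
x' - p = (I - B^T B) \, (x - p) + \bigoh_*(\kappa u \, \|p\|).
\end{equation}
For small $c$, induction on~(\ref{contraction}) shows that all iterates
satisfy $\|x - p\| \le 2 \, \|p\|$, so that~(\ref{contraction})
applies to each update.
The initial error $-p$ lies in the row span of $A$.
The final relative error is therefore at most $0.6^J + \bigoh_*(J \kappa u)$,
which is at most $\epsilon$ for small $c$.
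\end{proof}

The following theorem compares the two costs.

\begin{theorem}
\label{dichotomy}
Suppose that $\epsilon \in (0,1)$ is fixed.

Then, for every $a > 1$,
\begin{equation}
\label{exact}
C_{\rm det}(m, \lceil m^a \rceil, \epsilon) = m^{\omega(a)+o(1)}.
\end{equation}
Moreover, the bound
$C_{\rm det}(m,n,\epsilon) = \bigoh((mn + m^\omega) \, n^\eta)$
holds for every $\eta > 0$ if and only if $\omega = 2$.
If $\omega > 2$ and $n = \lceil m^{\omega-1} \rceil$,
then the randomized cost is $m^{\omega+o(1)}$, whereas
\begin{equation}
\label{gap}
C_{\rm det}(m,n,\epsilon) \ge m^{\omega + \omega(\omega-2)/3 - o(1)}.
\end{equation}
\end{theorem}

\begin{proof}
Theorems~\ref{main_theorem} and~\ref{det_upper}, together
with~(\ref{exponent}) and the inequality $\omega(a) \ge \omega$,
give~(\ref{exact}).
If $\omega = 2$, partitioning into square blocks gives
$C_{\rm mult}(m,n) = \bigoh(n \, m^{1+\eta})$,
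and Theorem~\ref{det_upper} gives the stated bound.
If $\omega > 2$, then~(\ref{exact}) and~(\ref{symmetrize})
with $a = \omega - 1$ give~(\ref{gap}), which rules that bound out.
The randomized cost comes from Theorem~\ref{rand_upper}.
\end{proof}

\section{Conclusion}
\label{conclusions}

For stable solvers whose operation counts do not depend on the precision,
the random numbers in~\cite{tygert} replace exactly
one rectangular matrix product, as far as exponents are concerned.
A deterministic solver of this kind with the count of~\cite{tygert}
would prove that $\omega(2) = 3$, that is, that an $m \times m$ matrix
can be multiplied by an $m \times m^2$ matrix in nearly linear time.
One with the count~(\ref{randomized}) would prove that $\omega = 2$.

We have not proved the lower bound for less stable algorithms.
The threshold $\kappa \approx u^{-1/2}$ enters through Lemma~\ref{linear}:
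below it, terms of second order in $\tau E$ exceed the rounding errors,
and an algorithm can make nonlinear measurements of $E$.
We do not know whether these can help.
It would also be interesting to estimate the number $K$
in Theorem~\ref{main_theorem}.

\end{document}
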